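# Sharp Noise Thresholds for Divisive Clustering of Ravasz–Barabási Networks

Claude

*Autonomous unpublished manuscript*

## PART A: RECOVERING THE HIERARCHY BY CONDUCTANCE

### A.1 Nested categories under imperfectly measured similarity

The task is to recover a nested family of categories from pairwise similarities. Chan, Mihm, and Sosa (2018, e-companion, Theorem 1), hereafter CMS, show that repeated minimum-conductance cuts do this on the hierarchical network of Ravasz and Barabási (2003). Their theorem concerns the exact, unweighted network with four replicas per level. It also needs optimal cuts, which are NP-hard to find in general (Šíma and Schaeffer 2006).

We allow any number $r\ge4$ of replicas and determine exactly how much adversarial error can be tolerated, uniformly in the depth of the hierarchy. Call the true clusters, at all levels, *modules*. Let $w$ be the true similarities and $w'$ the observed ones, both symmetric and nonnegative with zero diagonal. We use one of two error models.

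**Assumption 1 ($\varepsilon$-perturbation):** For every module $M$ and every $S\subset M$,

$$\sum_{u\in S,\ v\in M\setminus S}|w'_{uv}-w_{uv}|\ \le\ \varepsilon\sum_{u\in S,\ v\in M\setminus S}w_{uv}.$$

**Assumption 2 ($\varepsilon$-reweighting):** $|w'_{uv}-w_{uv}|\le\varepsilon w_{uv}$ for all $u,v$.

Assumption 2 is multiplicative noise in the manner of Bilu and Linial (2012). It implies Assumption 1, which also lets edges appear and disappear. Put

$$\varepsilon_r=(\sqrt{r+1}-\sqrt r)^2,\qquad\text{so that}\quad \varepsilon_4=9-4\sqrt5\approx0.0557 .$$

We prove three results for these networks.

1. With an amended evaluation step, the conductance method outputs every level exactly, and nothing else, under any $\varepsilon_r$-perturbation. No larger constant works at all depths (Theorem 1).
2. Under reweighting, optimal cuts can be replaced by the nodal domains of one eigenvector. The sharp threshold is again $\varepsilon_r$ (Theorem 2).
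3. A different, polynomial-time method recovers every level under any $\varepsilon$-perturbation with $\varepsilon<1/2$. At $\varepsilon=1/2$ and depth at least two, no method can (Theorem 3).

Other recovery guarantees for hierarchies include Balakrishnan et al. (2011), Cohen-Addad et al. (2019), Lei, Li, and Lou (2020), Li et al. (2022), Dreveton et al. (2023), and Chen et al. (2026). In those models, the underlying similarity of a pair is governed by where the hierarchy separates it. That fails here: most pairs inside a large module have similarity 0, while some pairs across modules have similarity 1. We know of no earlier noise threshold or exact spectral recovery theorem for these networks.

### A.2 Network Structure

The network $C_0$ is a complete graph on $r+1$ vertices. One vertex is its *hub*, and the others form its *rim*. To build $C_k$, take one central and $r$ peripheral copies of $C_{k-1}$. The hub of $C_k$ is the hub of the central copy, and its rim is the union of the peripheral rims. Join the hub to each of the $r^{k+1}$ rim vertices; these edges are the *spokes* of $C_k$.

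The true network is $C_N$, $N\ge1$, with unit weights. The copies of $C_k$ used in its construction are the modules of order $k$, and they form the categorization $\Omega_k$. CMS treat $r=4$.

Deleting the hub from a module of order $k$ leaves components that we call *branches*:

- There is one branch of level 0, a complete graph on $r$ vertices, with $r$ edges to the hub.
- For each $1\le j\le k$ there are $r$ branches of level $j$. Each is a module of order $j-1$ with $(r+1)^j$ vertices, and its $r^j$ rim vertices are joined to the hub. Its own hub is called its *center*.

Branches of level $k$ are *top branches*.

We write $\mathrm{cut}_H(S)$ for the weight between $S$ and $H\setminus S$, and $\mathrm{vol}_H(S)$ for the sum of the degrees of $S$ in the graph induced on $H$. Primes denote observed quantities. Put $\rho=1+1/r$ and

$$\tau_0=r,\qquad \tau_1=\rho\tau_0+1=r+2,\qquad \tau_{j+1}=\rho\tau_j+2-1/r\quad(j\ge1).\tag{A1}$$

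Counting edges shows that a branch of level $j\ge1$ has volume $\tau_jr^j$ in its module.

### A.3 The Clustering Method and Its Threshold

The observed conductance of a cut of $H$ is

$$\frac{\mathrm{cut}'_H(S)}{\min(\mathrm{vol}'_H(S),\mathrm{vol}'_H(H\setminus S))},$$

and $\Phi'(H)$ is its minimum over all cuts. A *cut rule* assigns a cut to each cluster, and the cluster's *score* is the conductance of that cut. The *exact rule* takes any minimizing cut.

Starting from one cluster, repeat the following until no cluster has more than $r+1$ vertices.

1) *Select* a cluster of least score.

2) *Partition* it along its cut.

3) *Evaluate* the new categorization. Admit it if (i) its least score strictly exceeds the score of every cluster split so far, and (ii) its largest cluster has fewer than twice as many vertices as its smallest.

**Theorem 1:** Let $r\ge4$ and use the exact rule.

(a) For every $N\ge1$, every $\varepsilon$-perturbation of $C_N$ with $\varepsilon\le\varepsilon_r$, and every way of breaking ties, the admitted categorizations are exactly $\Omega_{N-1},\dots,\Omega_0$. If $\varepsilon=0$, test (ii) can be dropped.

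(b) For every $\varepsilon>\varepsilon_r$ and all large $N$, there is an $\varepsilon$-reweighting on which $\Omega_{N-1}$ never occurs. No evaluation step can therefore raise the threshold.

Intuitively, the conductances of successive levels differ by a factor that tends to $\rho$. Noise can move each by a factor $(1+\varepsilon)/(1-\varepsilon)$, so the levels can first meet just beyond $\varepsilon_r$. The substance of the theorem is that, up to that point, not one vertex is misplaced.

CMS evaluate by comparing the least score with the last score only. This needs care even without noise. As their Section A.5 shows, removing two peripheral copies at once is also optimal. If that cut is taken first, the pair is next split at score 0, and the following rise admits a spurious categorization with three clusters. Test (i) removes this dependence on ties. Test (ii) handles the unequal scores that noise produces within a level.

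### A.4 Proof to Theorem 1

For part (a) we may take $\varepsilon=\varepsilon_r$. Then

$$\gamma:=\frac{1+\varepsilon}{1-\varepsilon}=\sqrt\rho,\qquad \gamma-1<\frac1{2r},\qquad \varepsilon<\frac1{17}.$$

**Partitioning clusters:** Fix a module of order $k\ge1$. An *anchored* cluster of order $k$ consists of its central copy and $s\ge1$ of its top branches; the whole module is the case $s=r$. A *loose* cluster of order $k$ is a union of two or more of its top branches. The next two lemmas are proved in Section A.5.

**Lemma 1:** Every optimal cut of an anchored cluster $H$ of order $k$ has a union of top branches as one side, and

$$\frac1{\gamma\tau_k}\le\Phi'(H)\le\frac{\gamma}{\tau_k}.\tag{A2}$$

The upper bound holds for the cut around any one top branch. The lower bound also holds for modules of order 0. Without noise, $\Phi'(H)=1/\tau_k$ for anchored $H$.

**Lemma 1A:** No optimal cut of a loose cluster $H$ of order $k$ divides a branch, and $\Phi'(H)<1/(\gamma\tau_k)$.

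**Selecting clusters:** These bounds fix the order of the splits.

**Lemma 2:** From $\Omega_k$, $k\ge1$, the algorithm proceeds to $\Omega_{k-1}$. On the way, every cluster is anchored of order $k$, loose of order $k$, or a module of order $k-1$.

*Proof:* Splitting a cluster of the first two kinds produces clusters of the three kinds. The first two kinds have score at most $\gamma/\tau_k$. The third has score at least $1/(\gamma\tau_{k-1})$, which is strictly larger because $\tau_k>\gamma^2\tau_{k-1}$. So the third kind is not selected while either of the others remains. ■

**Evaluating categorizations:** On reaching $\Omega_{k-1}$, all earlier splits had scores at most $\gamma/\tau_k$, and all clusters have equal size. Both tests are passed.

Now consider a categorization strictly between $\Omega_k$ and $\Omega_{k-1}$. A module of order $k$ has already been split, at a score of at least $1/(\gamma\tau_k)$. If a loose cluster is present, test (i) fails. Otherwise both an anchored cluster of order $k$ and a module of order $k-1$ are present, and test (ii) fails. Without noise, that anchored cluster has score $1/\tau_k$, so test (i) fails too. This proves (a).

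**Sharpness:** We may assume $\varepsilon_r<\varepsilon\le1/3$. Then $\Gamma=(1+\varepsilon)/(1-\varepsilon)$ lies in $(\sqrt\rho,2]$. Since $(\tau_N-1)/(\tau_{N-1}-1)\to\rho$, for large $N$ we have

$$\phi_-:=\frac1{1+\Gamma(\tau_{N-1}-1)}\ <\ \phi_+:=\frac1{1+(\tau_N-1)/\Gamma}.\tag{A3}$$

Fix a branch $X$ of level $N-1$ of $C_N$. Give weight $1+\varepsilon$ to the edges inside $X$ and to the spokes of $C_N$, and weight $1-\varepsilon$ to all other edges. Then $X$ is the smaller side of its cut, with conductance $\phi_-$. Every union of top branches has conductance at least $\phi_+$. The first cut therefore divides a member of $\Omega_{N-1}$, which proves (b). ■

### A.5 Proof to Lemmas 1 and 1A

We begin with two claims. The first extends the counting argument in Section A.5 of CMS. Put $\beta=\log r/\log(r+1)$.

**Claim 1:** Let $M$ be a module of order $k$. In (i) and (ii), $X$ is a nonempty subset of a branch $B$ of level $j\ge1$.

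(i) If $X$ contains the center of $B$, then $\mathrm{cut}_M(X)\ge r^j$ and $\mathrm{vol}_M(X)\le\tau_j\,\mathrm{cut}_M(X)$.

(ii) If it does not, then $\mathrm{cut}_M(X)\le2\,\mathrm{cut}_B(X)$ and $\mathrm{vol}_M(X)\le\tau_{j-1}\,\mathrm{cut}_M(X)$.

(iii) Every nonempty $S\subset M$ that misses the hub satisfies $\mathrm{cut}_M(S)\ge\max(r,|S|^\beta)$ and $\mathrm{vol}_M(S)\le\tau_k\,\mathrm{cut}_M(S)$. Within the branch of level 0, $\tau_k$ can be replaced by $\tau_0$.

*Proof:* We use induction on $k$. A set of $t\ge1$ vertices in the branch of level 0 has volume $rt$ and cut $t(r+1-t)\ge\max(r,t)$.

In (i), there are $r^j$ edge-disjoint paths from the center through the rim of $B$ to the hub. Also $\mathrm{vol}_M(X)\le\tau_jr^j$ and $|X|^\beta\le r^j$.

In (ii), suppose $X$ contains $t$ rim vertices of $B$. Their spokes to the center give $t\le\mathrm{cut}_B(X)$. Passing from $B$ to $M$ adds $t$ to both cut and volume. Now apply (iii) to $B$.

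For (iii), add the bounds over the branches, using the subadditivity of $x\mapsto x^\beta$. ■

**Claim 2:** Let $H$ be contained in a module $M$, and let $S,X\subseteq H$. Then

$$\mathrm{cut}'_H(S)-\mathrm{cut}'_H(S\triangle X)\ \ge\ \mathrm{cut}_H(S)-\mathrm{cut}_H(S\triangle X)-\varepsilon\,\mathrm{cut}_M(X).\tag{A4}$$

If $S$ is a side of an optimal cut, the left side is at most $\Phi'(H)\,\mathrm{vol}'_H(X)$.

*Proof:* Only pairs with exactly one end in $X$ change status, so Assumption 1 gives (A4). The smaller volume of a cut drops by at most $\mathrm{vol}'_H(X)$ when $X$ changes sides. For optimal $S$, the definition of $\Phi'(H)$ then gives $\mathrm{cut}'_H(S\triangle X)\ge\mathrm{cut}'_H(S)-\Phi'(H)\mathrm{vol}'_H(X)$. ■

We now prove Lemma 1, dropping the subscript $H$. A set that misses the hub has the same true cut in $H$ as in the full module. Hence every observed cut of $H$ is within a factor $1\pm\varepsilon$ of its true value. Taking single vertices shows the same for volumes.

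Claim 1(iii) gives the lower bound in (A2). A top branch has no more true volume than the central copy, which gives the upper bound. Without noise, both arguments apply with $\gamma$ replaced by 1.

Let $S$ be the side of an optimal cut that misses the hub. Let $B$ be a branch that meets $S$, and put $X=S\cap B$ and $T=B\setminus S$. We must show that $B$ is a top branch and that $T$ is empty.

**The set $X$ contains the center of a top branch:** Claim 2 gives

$$(1-\varepsilon)\,\mathrm{cut}(X)\le\Phi'(H)\,\mathrm{vol}'(X).\tag{A5}$$

By (A2), $\mathrm{vol}(X)\ge\tau_k\,\mathrm{cut}(X)/\rho>\tau_{k-1}\,\mathrm{cut}(X)$. By Claim 1, $B$ has level $k$ and its center lies in $X$.

It follows that $\mathrm{vol}(X)\ge\mathrm{vol}(B)/\rho$. If $k=1$, then $\mathrm{vol}(T)\le r(r+2)/(r+1)<r+1$, while every vertex of $T$ has degree $r+1$. So $T$ is empty, and we may assume $k\ge2$.

**Estimates for $T$:** The branch $B$ consists of $r+1$ modules of order $k-2$, which we call blocks. Suppose $T$ contains $t$ rim vertices of $B$ and $m$ block hubs. These hubs belong to peripheral blocks. Put

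$$e=\sum_{\text{blocks }K}\mathrm{cut}_K(T\cap K),\qquad y=\frac{\mathrm{vol}(T)}{\tau_k},\qquad \kappa=\frac{\tau_{k-2}+2}{\tau_k}.$$

Then $\mathrm{cut}(X)=r^k+e$ and $\mathrm{cut}(T)=e+2t$.

By (A1), $\tau_k\ge\rho^2\tau_{k-2}+3$. Also $(2-\gamma)\rho\ge1$ and $3(2-\gamma)>21/8>2\rho$. Hence $\rho\kappa<2-\gamma$, which is equivalent to

$$\gamma(1+\varepsilon)\kappa<1-3\varepsilon.\tag{A6}$$

If a subset $Y$ of a block $K$ misses the hub of $K$, it contains at most $\mathrm{cut}_K(Y)$ rim vertices. Each has at most two edges leaving $K$, so $\mathrm{vol}(Y)\le\kappa\tau_k\,\mathrm{cut}_K(Y)$ by Claim 1(iii). Apply this to whichever of $T\cap K$ and $K\setminus T$ misses the hub of $K$. A peripheral block has volume $r^{k-1}(\tau_{k-1}+1)$, and (A1) gives $\tau_k\le(1+2/r)(\tau_{k-1}+1)$. Summing over blocks,

$$t\le e+mr^{k-1},\qquad y+\kappa e\ge\frac{mr^k}{r+2},\qquad y\le\kappa e\ \text{ if }m=0.\tag{A7}$$

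**The set $T$ contains no block hub:** First suppose that $H$ has $s\ge2$ top branches. Then $B$ is the smaller side of its cut in observed volume, so $\Phi'(H)\le(1+\varepsilon)r^k/\mathrm{vol}'(B)$. Also $\mathrm{vol}'(T)/\mathrm{vol}'(B)\ge y/(\gamma r^k)$. Thus (A5) gives $r^k+e\le\gamma r^k-y$, and so $y+e<r^k/(2r)$. Since $\kappa<1$, (A7) forces $m=0$.

Next suppose $s=1$, so that $S=X$. Comparison with the cut around $B$ gives

$$\mathrm{cut}'(X)\le\frac{\mathrm{cut}'(B)}{(1-\varepsilon)\mathrm{vol}(B)}\,\mathrm{vol}'(X)\le\gamma\,(1-y/r^k)\,\mathrm{cut}'(B).$$

Combining this with (A4) and (A7),

$$(1-3\varepsilon)e-2\varepsilon mr^{k-1}\ \le\ \mathrm{cut}'(X)-\mathrm{cut}'(B)\ \le\ (1+\varepsilon)\big[(\gamma-1)r^k-y\big].$$

Use (A6) and $2\varepsilon/(1+\varepsilon)<\gamma-1$. If $m\ge1$, we obtain

$$y+\kappa e\le(\gamma-1)r^k\Big(1+\frac mr\Big)<mr^k\,\frac{r+1}{2r^2}\le\frac{mr^k}{r+2},$$

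where the last step uses $r\ge4$. This contradicts (A7), so again $m=0$.

**The set $T$ is empty:** Apply Claim 2 with $T$ changing sides. By (A2) and (A7),

$$(1-3\varepsilon)e\le\Phi'(H)\,\mathrm{vol}'(T)\le\gamma(1+\varepsilon)y\le\gamma(1+\varepsilon)\kappa e .$$

By (A6), $e=0$, and hence $y=0$. This proves Lemma 1. ■

**Loose clusters:** Let $H$ be loose in the module $M$. Each of its branches has observed cut at most $\varepsilon r^k$ in $H$, and observed volume at least $(1-\varepsilon)r^k(\tau_k-1)$. Since $\tau_k\ge6$,

$$\Phi'(H)<\frac1{16(\tau_k-1)}<\frac1{10\tau_k}.$$

Suppose an optimal cut divides a branch $B$. Let $X$ be the part that misses the center, and put $a=\mathrm{cut}_B(X)>0$. Moving $X$ lowers the true cut by $a$. Claim 1 gives $\mathrm{cut}_M(X)\le2a$ and $\mathrm{vol}'_H(X)\le2(1+\varepsilon)\tau_ka$. Claim 2 now yields $1-2\varepsilon\le(1+\varepsilon)/5$, which is false. This proves Lemma 1A. ■

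## PART B: THE SPECTRAL ALGORITHM

### B.1 The Partition step

In their computations, CMS use the spectral method of Ng, Jordan, and Weiss (2002), which their theorem does not cover. We use the same eigenproblem, but round by signs in place of K-means. Let $D'$ be the degree matrix of an observed cluster and $L'$ its Laplacian. The *nodal rule* is as follows.

1. Take any eigenvector $f$ of $L'f=\lambda D'f$ for the second smallest eigenvalue.
2. List its *nodal domains*, the connected components of $\{f>0\}$ and of $\{f<0\}$.
3. Split off a domain whose cut has least conductance.

For a disconnected cluster, split off a component.

**Theorem 2:** Let $r\ge4$ and use the nodal rule in the algorithm of Section A.3.

(a) For every $N\ge1$, every $\varepsilon$-reweighting of $C_N$ with $\varepsilon\le\varepsilon_r$, and all choices of eigenvectors and ties, the admitted categorizations are exactly $\Omega_{N-1},\dots,\Omega_0$.

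(b) For every $\varepsilon>\varepsilon_r$ and all large $N$, there is an $\varepsilon$-reweighting on which $\Omega_{N-1}$ never occurs.

Part (a) rests on one lemma.

**Lemma 3:** In an anchored cluster of an $\varepsilon_r$-reweighting, every nodal domain of $f$ is a top branch or the complement of one.

Given Lemma 3, the scores obey the bounds (A2) and no loose cluster arises. The selection and evaluation arguments of Section A.4 then prove (a).

### B.2 Eigenvalues of branches

For a weighted graph, define

$$q'_\lambda(f)=f^{\mathsf T}(L'-\lambda D')f=\sum_{\text{edges }uv}w'_{uv}\big[(f(u)-f(v))^2-\lambda(f(u)^2+f(v)^2)\big].$$

Write $q_\lambda$ for the form with unit weights. We use two standard Perron–Frobenius facts about symmetric matrices with nonpositive off-diagonal entries. The lowest eigenvalue has a nonnegative eigenvector. If the matrix is positive definite, its inverse is entrywise nonnegative. For an irreducible matrix, that eigenvalue is simple and both conclusions hold with strict positivity.

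The *ground value* $\mu'(X)$ of a branch $X$ is the minimum of $f^{\mathsf T}L'f/f^{\mathsf T}D'f$ over nonzero $f$ supported on $X$. A minimizer $\chi_X$ can be taken positive on $X$. The next claim adapts the cut-vertex analysis of Fiedler (1975) and Kirkland and Fallat (1998).

**Claim 3:** Give the edges of an anchored cluster $H$, with hub $h$, any positive weights. Let $(\lambda,f)$ be a second eigenpair, and let $B$ be a branch of least ground value. For every other branch $X$, we have $\mu'(B)\le\lambda\le\mu'(X)$. One of the following holds.

(i) $\lambda=\mu'(B)$, and every nodal domain is a branch of least ground value.

(ii) $\mu'(B)<\lambda<\mu'(X)$ for all other branches $X$, and $f$ has the sign of $f(h)$, possibly zero, throughout $H\setminus B$.

*Proof:* The function $f-f(h)$ vanishes at $h$ and has Rayleigh quotient at most $\lambda$. This gives the lower bound. A combination of $\chi_B$ and $\chi_X$ that is $D'$-orthogonal to constants gives the upper bound, strictly if $\mu'(B)<\mu'(X)$.

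On any branch $X$, the eigenvalue equation reads $(L'-\lambda D')_{XX}f_X=f(h)(w'_{hv})_{v\in X}$. If $\lambda=\mu'(B)$, pairing the equation on $B$ with $\chi_B$ gives $f(h)=0$. Then $f$ is a combination of those $\chi_X$ with $\mu'(X)=\lambda$. If $\lambda>\mu'(B)$, the blocks for $X\ne B$ are positive definite and have positive inverses. ■

Claim 3 leaves open the signs inside $B$ in case (ii). To control them, we eliminate vertices level by level, in the spirit of spectral decimation (Rammal and Toulouse 1983). Put $\sigma(x)=x/(1-x)$. For $\lambda>0$, set $U_0=\lambda$ and $Z_0=r\lambda$. As long as $U_j,Z_j<1$, set

$$U_{j+1}=\lambda+\frac{U_j+\sigma(Z_j)}r,\qquad Z_{j+1}=\lambda+Z_j+\sigma(U_j).\tag{B1}$$

Let $\mu_j>0$ be the least ground value among the branches of the unweighted $C_j$, and put $\mu_{-1}=\infty$. Clearly $\mu_j\le\mu_{j-1}$ and $\mu_0=1/r$.

**Claim 4:** Let $0<\lambda<\mu_{j-1}$. Then $U_j$ and $Z_j$ are defined, and the following hold.

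(i) On $C_j$, the form $q_\lambda$ is positive definite on functions that vanish at the hub and on the rim. Its minimum over functions equal to $g$ at the hub and $p$ on the rim is

$$r^{j+1}\big[(1-U_j)g^2-2gp+(1-Z_j)p^2\big].$$

(ii) We have $\lambda<\mu_j$ if and only if $Z_j<1$. In that case $Z_j/r\le U_j\le Z_j$, and the minima with only the hub fixed, or only the rim fixed, are respectively

$$-r^{j+1}\big(U_j+\sigma(Z_j)\big)g^2\qquad\text{and}\qquad -r^{j+1}\big(Z_j+\sigma(U_j)\big)p^2.\tag{B2}$$

*Proof:* For $j=0$, (i) is a direct calculation. We proceed by induction.

The automorphisms of $C_j$ that fix the hub and preserve the rim are transitive on the rim. By averaging a nonnegative lowest eigenvector, we may test definiteness on functions constant on the rim. Hence, given (i), $q_\lambda$ is positive definite on functions vanishing at the hub exactly when $Z_j<1$. This is the equivalence in (ii).

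The bounds on $U_j$ are clear for $j=0$. For $j\ge1$, (B1) gives

$$\frac{U_j-\lambda}{Z_j-\lambda}=\frac{1-U_{j-1}}{r(1-Z_{j-1})}.$$

This ratio is at least $1/r$ by induction. If $Z_j<1$, then $U_{j-1}<1-Z_{j-1}$, and so

$$1-U_{j-1}\le(1-Z_{j-1})+(r-1)U_{j-1}\le r(1-Z_{j-1}).$$

Thus the ratio is at most 1, and the bounds follow.

Both minimization problems in (ii) are now strictly convex. Their minimizers are unique, hence constant on the rim. Minimizing the expression in (i) gives (B2).

Finally, $C_{j+1}$ consists of a central copy attached at its hub, $r$ copies attached at their rims, and spokes. This gives the definiteness in (i) for $j+1$. The spokes contribute $r^{j+2}[(1-\lambda)(g^2+p^2)-2gp]$, and adding the contributions (B2) gives the formula. ■

**Claim 5:** We have $\rho\mu_{j+1}<\mu_j$ for all $j\ge0$. For $0<\xi<\mu_j$,

$$U_{j+1}(\xi)-U_j(\rho\xi)\ge\xi/r,\qquad Z_{j+1}(\xi)-Z_j(\rho\xi)\ge\begin{cases}\xi,&j=0,\\(2-1/r)\xi,&j\ge1.\end{cases}$$

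*Proof:* Call the two differences $\Delta^U_j$ and $\Delta^Z_j$. We show by induction that they are defined, obey these bounds, and have sum at least $2\xi$. For $j=0$ they equal $\sigma(r\xi)/r$ and $\sigma(\xi)$, both at least $\xi$.

If $\xi<\mu_{j+1}$, then $Z_j(\rho\xi)\le Z_{j+1}(\xi)-\xi<1-\xi$. So $\rho\xi<\mu_j$, and the next differences are defined. Since $\sigma$ has slope at least 1,

$$\Delta^U_{j+1}\ge\frac{\Delta^U_j+\Delta^Z_j-\xi}r\ge\frac\xi r,\qquad \Delta^Z_{j+1}\ge\Delta^U_j+\Delta^Z_j-\frac\xi r\ge\Big(2-\frac1r\Big)\xi .$$

This completes the induction and shows that $\rho\mu_{j+1}\le\mu_j<\mu_{j-1}$. Letting $\xi\uparrow\mu_{j+1}$ gives $Z_j(\rho\mu_{j+1})<1$, so the first of these inequalities is strict. ■

In particular, $\mu_j$ is the ground value of an unweighted branch of level $j$.

### B.3 Proof to Lemma 3

Take $\varepsilon=\varepsilon_r$, and let $H$ be anchored of order $k$. A branch of level $j$ has ground value in $[\mu_j/\gamma,\gamma\mu_j]$. By Claim 5, every branch of least ground value is a top branch. This settles case (i) of Claim 3, so assume case (ii).

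Put $\xi=\lambda/\gamma$ and $\nu=\gamma\lambda=\rho\xi$. Comparison with a branch of level $k-1$ gives $\xi<\mu_{k-1}$, and hence $\nu<\mu_{k-2}$. On every subgraph,

$$(1-\varepsilon)\,q_\nu\le q'_\lambda\le(1+\varepsilon)\,q_\xi.\tag{B3}$$

Abbreviate

$$x=Z_{k-1}(\xi),\qquad u=U_{k-1}(\xi),\qquad \zeta=Z_{k-1}(\nu)+\nu,$$

$$Z=Z_k(\xi)=\xi+x+\sigma(u),\qquad P=\xi+u+\sigma(x).$$

**The bound $\zeta\le3/2$:** Suppose $Z>1$. Then $\xi>\mu_k$, so by Claim 3, $B$ is the only top branch of $H$. Fix the value $g$ at $h$ and $p$ on the rim of $B$, and minimize $q_\xi$. By (B2), the result is

$$r^k\big[(1-P)g^2-2gp+(1-Z)p^2\big].$$

Since $\lambda$ is the second eigenvalue, $q'_\lambda$ is not negative definite on any plane. By (B3), neither is $q_\xi$. Hence

$$(P-1)(Z-1)\le1\qquad\text{whenever }Z>1.\tag{B4}$$

Now suppose $\zeta>3/2$. If $k=1$, then $\zeta=\rho^2x$, so $x>0.96$ and $P>24$. Also $Z\ge(r+2)\xi\ge0.96\,\zeta>1.44$. This contradicts (B4).

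If $k\ge2$, Claim 5 gives $Z\ge\zeta>3/2$, so $P<3$. Thus $x<3/4$ and $\xi+\sigma(u)>3/4$. Since $x\ge Z_1(\xi)\ge6\xi$, we get $\xi<1/8$, and therefore

$$u>5/13.\tag{B5}$$

Moreover $\xi+u>3/7$, since otherwise $\xi+\sigma(u)\le\sigma(\xi+u)\le3/4$. So $\sigma(x)<18/7$, which gives $x<0.72$ and $\xi<0.12$.

Put $z=x-\xi$, $x_-=Z_{k-2}(\xi)$, and $u_-=U_{k-2}(\xi)$. By (B1) and Claim 4, $z\ge x_-+u_-\ge\rho x_-$. Since $\sigma(t)-t$ is increasing,

$$u-\xi\le\frac{z-x_-+\sigma(x_-)}r\le\frac z{r(r+1)}+\frac z{1+r(1-z)}\le\frac z{20}+\frac z{5-4z}=:F(z).$$

Hence $u\le\xi+F(0.72-\xi)$. The right side is convex on $[0,0.12]$, and its endpoint values are below $0.376$ and $0.381$. Both are less than $5/13$, contradicting (B5).

**Eliminating the interior of $B$:** Let $c$ be the center of $B$. Let $J$ be the central copy inside $B$, with $J=\{c\}$ if $k=1$, and put $I=B\setminus J$. Define vectors on $I$ by $a_v=w'_{cv}$ and $b_v=w'_{hv}$, with entry sums $|a|$ and $|b|$. Both are supported on the rim of $B$, and $a\le\gamma b$.

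Let $Q$ be the principal block on $I$ of the matrix of $q_\nu$ on $H$. By Claim 4(i), the minimum of its form over functions equal to $p$ on the rim is $r^k(2-\zeta)p^2$. The symmetry argument of that claim shows that $Q$ is positive definite. It also shows that $Q^{-1}\mathbf 1_{\rm rim}$, the minimizer of $v^{\mathsf T}Qv-2\mathbf 1_{\rm rim}^{\mathsf T}v$, equals $1/(2-\zeta)\le2$ on the rim.

By (B3), $R=((L'-\lambda D')_{II})^{-1}$ exists and satisfies $R\preceq Q^{-1}/(1-\varepsilon)$. Both inverses are entrywise nonnegative. Therefore

$$A:=a^{\mathsf T}Ra/|a|\le2\gamma,\qquad b^{\mathsf T}Rb\le2\gamma|b|.\tag{B6}$$

The eigenvalue equation on $I$ is

$$f_I=R\,\big(f(c)\,a+f(h)\,b\big).\tag{B7}$$

On $J$, the form $q'_\lambda$ is positive definite on functions vanishing at $c$, because $\nu<\mu_{k-2}$. Let $\Lambda_c$ be its minimum with value 1 at $c$, and put $\theta=1-\lambda+\Lambda_c/|a|$. By (B1)–(B3), $\Lambda_c\ge-(1-\varepsilon)r^k(U_{k-1}(\nu)-\nu)$; both sides are zero if $k=1$. With Claim 5, this gives

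$$\theta\ \ge\ 1-U_{k-1}(\nu)\ \ge\ 1-U_k(\xi)+\xi/r\ =\ 1-P/r-\xi(1-2/r).\tag{B8}$$

The Schur complement of $(L'-\lambda D')_{BB}$ at $c$ is $(\theta-A)|a|$. It is negative because $\lambda>\mu'(B)$. The equation at $c$ reads

$$(A-\theta)\,|a|\,f(c)=-f(h)\,a^{\mathsf T}Rb.\tag{B9}$$

If $f(h)=0$, then $f(c)=0$ and $f$ vanishes everywhere. So we may normalize $f(h)=-1$, and then $f(c)>0$.

**The center satisfies $f(c)>\gamma$:** Suppose not. Since $b\ge a/\gamma$, (B9) gives $\gamma(A-\theta)\ge A/\gamma$. Thus

$$\theta\le\frac A{r+1}\le\frac{\sqrt5}5<0.45.\tag{B10}$$

Also $f(c)a-b\le(\gamma^2-1)b=b/r$. By (B6) and (B7), $b^{\mathsf T}f_I\le2\gamma|b|/r$.

Let $\Lambda_h$ be the minimum of $q'_\lambda$ on the graph $H\setminus B$ with value 1 at $h$. This problem is strictly convex by Claim 3(ii). The equation at $h$ gives

$$b^{\mathsf T}f_I=-(1-\lambda)|b|-\Lambda_h .$$

As a test function, take the minimizer of $q_\xi$ on the central copy of $H$ and the constant 1 on any other top branches. The latter edges contribute at most zero. So (B2) and (B3) give $\Lambda_h\le-(1+\varepsilon)r^k(P-\xi)\le-|b|(P-\xi)$, and hence $b^{\mathsf T}f_I\ge(P-1)|b|$.

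It follows that $P\le1+2\gamma/r<1.56$. Since $\xi<\mu_0=1/r$, we also have $\xi(1-2/r)<1/8$. Now (B8) gives $\theta>1-0.39-0.125=0.485$, contradicting (B10).

Therefore $f(c)a-b$ is positive on the whole rim of $B$. Every component of $I$ meets that rim, so $f>0$ on $I$ by (B7). On $J$, positivity of the inverse blocks gives $f$ the sign of $f(c)$. The nodal domains are thus $B$ and $H\setminus B$. ■

### B.4 Proof to Theorem 2(b)

Take $\varepsilon$ and $N$ as in (A3). Give weight $1-\varepsilon$ to the edges inside the central copy of $C_N$, and to each top branch's own spokes. Give weight $1+\varepsilon$ to all other edges.

Suppose the run reaches $\Omega_{N-1}$. By Claim 3, every nodal cut of an anchored cluster has one side within a single branch. So the run must release the top branches one at a time, without splitting any of them. The last of these cuts has the central copy as one side, and its conductance is at least $\phi_+$.

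Consider a branch released earlier, now a cluster of order $N-1$. Its weights are uniform except for its lighter spokes. Lowering the spoke weights lowers $q'_\lambda$ on functions vanishing at the hub, for every $\lambda<1$. So its own top branches have equal ground values of at most $\mu_{N-1}$, while its other branches have ground values of at least $\mu_{N-2}$. Case (i) of Claim 3 applies, and its score is $\phi_-<\phi_+$. It would be selected before the last cut is made, a contradiction. ■

## PART C: THE LIMIT FOR ANY METHOD

### C.1 The threshold of identifiability

The constant $\varepsilon_r$ is a limit of the two methods above. The observed network determines the hierarchy well beyond it.

**Theorem 3:** Let $r\ge4$ and $n=(r+1)^{N+1}$.

(a) Given $r$ and any $\varepsilon$-perturbation of $C_N$ with $\varepsilon<1/2$, all of $\Omega_{N-1},\dots,\Omega_0$ can be found in polynomial time, using $O(n^2)$ minimum $s$–$t$ cut computations.

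(b) For every $N\ge2$, there is a weighted graph that is a $\frac12$-perturbation of two copies of $C_N$ on the same vertices whose categorizations $\Omega_{N-1}$ differ.

### C.2 The Partition step

It suffices to find the top branches of a known module $M$ of order $k\ge1$. The remainder is its central copy, and we then recurse on all $r+1$ parts. The procedure uses isolating cuts, a device due to Dahlhaus et al. (1994).

1. Delete the vertex of largest observed degree in $M$, and call the remaining set $Y$.
2. Call two vertices equivalent if every observed cut of $Y$ separating them has weight at least $r/2$. Record the classes of size $r+1$ as branches of level 1. Delete from $Y$ all classes of size at most $r+1$.
3. For $j=2,\dots,k$:
   - Let $\Sigma$ be the set of vertices of $Y$ whose observed degree in $M$ exceeds $(r+\dots+r^j)/2$.
   - For each $v\in\Sigma$, find $X_v\subseteq Y$ minimizing $\mathrm{cut}'_Y(X_v)$ subject to $X_v\cap\Sigma=\{v\}$.
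   - Record as branches of level $j$ those $X_v$ with $|X_v|=(r+1)^j$ and $\mathrm{cut}'_Y(X_v)<r^j/2$. Then delete them from $Y$.

Each module needs $O(|M|^2)$ minimum cuts, which sums to $O(n^2)$.

### C.3 Proof to Theorem 3

**Finding the hub:** The hub of $C_j$ has degree $d_j=r+\dots+r^{j+1}$. In a branch of level $j\ge1$, the center has degree $d_{j-1}$. Every other vertex of that branch has degree at most $\max(d_{j-2},r+j)$, where $d_{-1}=0$. For $r\ge4$ and $j\ge1$,

$$d_j\ge3\max(d_{j-1},\,r+j+1).$$

Observed degrees lie strictly between $1/2$ and $3/2$ times the true ones. So Step 1 deletes the hub. Likewise, at stage $j$ of Step 3, $\Sigma$ contains the hub of every module of order at least $j-1$ within $Y$. It meets each branch of level $j$ in its center only.

**Levels 0 and 1:** A branch of level at least 1 is a module. By Claim 1(iii), each of its internal cuts has observed weight greater than $r/2$, so it lies within one class. A branch of level at most 1 has observed cut at most $\varepsilon r<r/2$ in $Y$, so it is a union of classes. Step 2 therefore records exactly the branches of level 1, and deletes exactly those of levels 0 and 1.

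**Higher levels:** At stage $j$, assume inductively that $Y$ is the union of the branches of level at least $j$. There are three kinds of $v\in\Sigma$.

First, let $v$ be the center of a branch $B$ of level $j$. Then $B$ is feasible. For any other feasible $X$, the set $T=X\triangle B$ is nonempty and contains no branch center. Put $a=\mathrm{cut}_Y(T)=\mathrm{cut}_Y(X)>0$. Claim 1(ii) gives $\mathrm{cut}_M(T)\le2a$. Inequality (A4), which holds for every $\varepsilon$, then gives

$$\mathrm{cut}'_Y(X)-\mathrm{cut}'_Y(B)\ge(1-2\varepsilon)a>0.$$

So $X_v=B$. It is recorded because $\mathrm{cut}'_Y(B)\le\varepsilon r^j$.

Second, let $v$ be the center of a branch $B$ of higher level. The module $B$ has its own branch of level $j$, whose center lies in $\Sigma$ and hence outside $X_v$. Claim 1(i), applied within $B$, gives $\mathrm{cut}_B(B\setminus X_v)\ge r^j$. Thus $\mathrm{cut}'_Y(X_v)>r^j/2$, and $X_v$ is not recorded.

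Third, suppose $v$ is not the center of a branch of $M$. Then $X_v$ contains no such center. Applying Claim 1(iii) within each branch gives $\mathrm{cut}'_Y(X_v)\ge(1-\varepsilon)|X_v|^\beta$. This exceeds $r^j/2$ when $|X_v|=(r+1)^j$, so $X_v$ is not recorded. This proves (a).

**Impossibility at $1/2$:** Let $h$ be the hub of $C_N$. Choose top branches $B_1,B_2$ with centers $c_1,c_2$, and a peripheral copy $K_i$ of $C_{N-2}$ inside each $B_i$. Move the edges between $c_1$ and the rim of $K_1$ to $c_2$, and those between $c_2$ and the rim of $K_2$ to $c_1$. The result $\tilde w$ is another copy of $C_N$, with a different $\Omega_{N-1}$. Put $w'=(w+\tilde w)/2$.

We have $|w'-w|=1/2$ on the pairs joining $c_1$ or $c_2$ to the rim of $K_1$ or $K_2$. There are no other errors. Only the modules $B_1$, $B_2$, and $C_N$ contain such pairs. Within $B_1$ and $B_2$ these pairs are edges of $w$, so Assumption 1 holds there.

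Within $C_N$, assign to each affected edge of $w$ the edge itself. To a pair $vc_2$ with $v$ in the rim of $K_1$, assign the path $v,h,v^*,c_2$, where the $v^*$ are distinct rim vertices of $B_2$ outside $K_2$. Treat the pairs $vc_1$ with $v$ in the rim of $K_2$ in the same way. All these paths are edge-disjoint, and a cut that separates a pair cuts its path. Hence $w'$ is a $\frac12$-perturbation of $w$. By symmetry, it is also one of $\tilde w$. ■
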